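# A branching interior point method for MCPs with singular Jacobians

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linesearch interior point methods for mixed complementarity problems are known to approach a solution when their iterates are bounded and the Jacobian stays invertible. We describe a deterministic interior point method that branches along the nearly null directions of the Jacobian. For continuously differentiable data, it drives the residual to zero whenever the starting point is connected to points of arbitrarily small residual inside a specified neighborhood of the central set. With a regularized central set, boundedness of the generated points is by itself sufficient. Suppose that the central set leads to zero residual, and that near it the Jacobian is Lipschitz continuous and has at most $c\ge1$ singular values below a fixed threshold. Then $O(P\varepsilon^{-c/2})$ evaluations give residual $\varepsilon$, where $P$ is a covering number and the constant has no explicit dependence on the dimension. On this class, the dependence on $P$ and $\varepsilon$ is optimal, even among randomized methods.

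*MSC:* 65K05; 65H10; 65H20; 90C33; 90C51

*Keywords:* Complementarity problems; Interior point methods; Singular points; Global convergence; Evaluation complexity

## 1. Introduction

Given $F:\mathbb R^{m+2n}\to\mathbb R^{m+n}$, the mixed complementarity problem (MCP) asks for $x=(v,s,z)$ with $s,z\in\mathbb R^n_+$ and

$$H(x)=\begin{pmatrix}F(v,s,z)\\ SZe\end{pmatrix}=0. \tag{1.1}$$

Here $S=\operatorname{diag}(s)$, $Z=\operatorname{diag}(z)$ and $e$ is the vector of ones. This format covers nonlinear complementarity problems, Karush–Kuhn–Tucker (KKT) systems and, for $n=0$, square systems of equations.

A classical linesearch interior point method [12] keeps $s$ and $z$ positive and backtracks along the solution of

$$H'(x_k)p_k=-H(x_k)+\mu_k(0,e),\qquad \mu_k>0. \tag{1.2}$$

Such a method can stall where $H'$ is singular, even at points that are not stationary for $\|H\|^2$ [7,24].

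Bellavia and Morini [4] studied a method, called PLIP, that backtracks along a piecewise linear path instead. Their Theorem 4.2 gives $H(x_k)\to0$, under smoothness assumptions that include Lipschitz continuity of $F'$, if the iterates are bounded and $H'$ is invertible at the nearby centered points with nonzero residual. Without invertibility, their Theorem 4.4 gives a reduced stationarity condition, provided that the steplengths allowed by the centering conditions stay away from zero.

Later descent methods, such as those in [2,17], reach stationary points of the constrained least-squares problem without rank assumptions. These points need not solve (1.1).

Convergence to solutions is the aim of homotopy methods. The probability-one theory [6,8,15,21] provides a regular path for almost every value of a parameter, given enough smoothness for Sard's theorem. Attias et al. [3] bound the cost of path following in terms of the least singular value of the homotopy Jacobian, which they control by perturbing the map at random. The deterministic method of [9] requires nondegeneracy assumptions. Sun [22] treats variational inequalities on polytopes after analytic smoothing; for singular solutions, his linear rate holds up to a prescribed precision.

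Two older families need no regularity. Simplicial methods [1,10] converge under boundary conditions that force a nonzero degree, and branch-and-bound methods [20] search a whole box. Both work with subdivisions of the full space.

In this paper the piecewise linear path is replaced by a tree. Where the Jacobian is well conditioned, the tree grows by Newton steps. Elsewhere it branches, but only along singular vectors with small singular values. We call the result the BRanching Interior Point (BRIP) method. It is deterministic and requires no problem constants. We prove the following.

1. For $F\in C^1$, the residual tends to zero under a connectivity condition that involves neither rank nor boundedness. If the generated points are bounded, the invertibility hypothesis of [4] can be replaced by a sign condition at the starting level. For a regularized central set that condition always holds (Theorem 4.1).
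2. Suppose that the central set leads to zero residual, and that near it the Jacobian is Lipschitz and has at most $c\ge1$ small singular values. Then $O(P\varepsilon^{-c/2})$ evaluations suffice, where $P$ is a covering number at a scale fixed by the conditioning (Theorem 4.2). This order is optimal (Theorem 4.3).
3. Smooth problems that are strongly monotone once $c$ bounded nonlinear aggregates are frozen are solved at a cost polynomial in $1/\varepsilon$ and the problem constants, for fixed $c$. The aggregates need not be known (Theorem 4.4).
4. Convergence is superlinear if some accumulation point is nonsingular (Theorem 4.5).

To our knowledge, items 2 and 3 are the first deterministic worst-case bounds for an interior point method on nonmonotone problems whose central set may bifurcate or have dimension greater than one.

Several ingredients are borrowed. Covering a solution set by local patches is familiar from multiparameter continuation [14]. Separating regular from nearly null directions is the Lyapunov–Schmidt idea used in branch switching [1]. The degree argument is the continuation principle of Leray and Schauder [16], and the lower bound uses a hidden bump, as in [19]. The new element is a covering step that is valid at arbitrary singularities and whose branching depends only on the number of small singular values.

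Our theorems concern BRIP and make no new claim about the PLIP iterates. Unlike PLIP, BRIP must store the nodes of its current tree.

### 1.1. Notations

We put $N=m+2n$, $\mathcal X=\{x\in\mathbb R^N:s>0,\ z>0\}$ and $H_k=H(x_k)$. Norms are Euclidean or spectral, and $B(x,\rho)$ is a closed ball. A *continuum* is a compact connected set. The letter $C$ denotes absolute constants. Arithmetic, including singular value decompositions, is exact.

By comparison of volumes, a subset of a ball of radius $\rho$ in $\mathbb R^c$ with mutual distances greater than $\delta$ has at most

$$(1+2\rho/\delta)^c \tag{1.3}$$

points.

## 2. Backgrounds

Fix any $x_0\in\mathcal X$. Let $w=S_0z_0$ and $\beta_0=\min\{1,\tfrac12\min_iw_i\}$, with $\beta_0=1$ if $n=0$. For $\theta\in(0,1]$ define

$$G(x,\theta)=H(x)+\theta E(x),\qquad J(x,\theta)=\partial_xG(x,\theta).$$

With $u(x)=(v,s-z)$ and $u_0=u(x_0)$, the map $E$ is one of

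$$\text{(I)}\quad E(x)=-H(x_0),\qquad\qquad \text{(II)}\quad E(x)=\big(u(x)-u_0-F(x),\,-w\big).$$

In both cases $G(x_0,1)=0$ and the last block of $G$ is $SZe-\theta w$. Choice (I) gives the usual infeasible weighted central path [15], and then $J=H'$. Choice (II) is a regularization of the kind studied in [25].

For $\beta\ge0$ let

$$\mathcal N_\beta=\{(x,\theta)\in\mathcal X\times(0,1]:\|G(x,\theta)\|\le\beta\theta\}.$$

We call $\mathcal N_0$ the *central set*, since it need not be a curve. On $\mathcal N_{\beta_0}$ we have the centering inequalities

$$\beta_0\theta\le\tfrac12\theta w_i\le s_iz_i\le\tfrac32\theta w_i . \tag{2.1}$$

Let $\Gamma_\beta$ be the union of all continua in $\mathcal N_\beta$ that contain $(x_0,1)$. This set is connected, and it contains every path in $\mathcal N_\beta$ that starts at $(x_0,1)$.

The problem is in *standard form* if $F(x)=f(y)-(0,z)$ with $y=(v,s)$. For choice (II), the first block of $G$ is then

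$$f_\theta(y)-(0,z),\qquad f_\theta(y)=(1-\theta)f(y)+\theta(y-u_0). \tag{2.2}$$

We shall use two classical facts.

**(F1)** If an open subset $W$ of a compact metric space contains a connected component, then some set that is both open and closed contains the component and lies in $W$ [13].

**(F2)** Let $O$ be bounded and relatively open in $\mathbb R^N\times[a,b]$, with slices $O_\theta$. If a continuous map $G:\overline O\to\mathbb R^N$ has no zero on the relative boundary of $O$, then the Brouwer degree $\deg(G(\cdot,\theta),O_\theta,0)$ is independent of $\theta$ [11,16].

## 3. The BRIP method

A tree is determined by a width $\beta\in(0,\beta_0]$ and a steplength $\alpha\in(0,\frac12]$. Its *levels* are the numbers $(1+\alpha)^{-l}$, $l=0,1,\dots$. To a level $\theta$ we attach a mesh size and a threshold,

$$h(\theta)=\sqrt{\alpha\theta},\qquad \tau(\theta)=\beta\theta/h(\theta). \tag{3.1}$$

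Let $Q_r=\{q\in r^{-1/2}\mathbb Z^r:\|q\|\le4\}$ for $r\ge1$, and let $Q_0=\{0\}$. The lattice cubes centered at the points of $Q_r$ lie in $B(0,4.5)$. The unit ball of $\mathbb R^r$ has volume at most $(2\pi\mathrm e/r)^{r/2}$, so $|Q_r|\le19^r$.

Given a point $x$ and a target level $\theta$, compute by a fixed rule a singular value decomposition $J(x,\theta)=\sum_i\sigma_ia_ib_i^{\mathrm T}$. Put $\mathcal I=\{i:\sigma_i\le\tau(\theta)\}$ and $r=|\mathcal I|$. The *trial points* are

$$x^+=x-\sum_{i\notin\mathcal I}\frac{a_i^{\mathrm T}G(x,\theta)}{\sigma_i}\,b_i+h(\theta)\sum_{i\in\mathcal I}q_ib_i,\qquad q\in Q_r. \tag{3.2}$$

If $r=0$, the only trial point is the Newton iterate for $G(\cdot,\theta)=0$.

**Procedure TREE$(\beta,\alpha)$.** Start with the single waiting node $(x_0,1)$. While some node is waiting, do the following.

1. Select a waiting node $(x,\theta)$, alternating between the oldest one of lowest level and the oldest one overall. It ceases to be waiting.
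2. Expand it: for each level $\theta'$ equal or adjacent to $\theta$, examine in a fixed order the trial points (3.2) with target $\theta'$. Add $(x^+,\theta')$ as a waiting node if it lies in $\mathcal N_\beta$ and $\|x^+-x'\|>h(\theta')$ for every existing node $(x',\theta')$.

Each expansion is finite, so every node is eventually expanded.

Suitable values of $\beta$ and $\alpha$ are not known in advance, and we backtrack on both. The *search* consists of sweeps $j=1,2,\dots$. Sweep $j$ runs TREE$(2^{1-i}\beta_0,2^{-l})$ afresh for every pair of positive integers with $(il)^2\le2^j$, and interrupts that run after $\lfloor2^j/(il)^2\rfloor$ trial points.

Since $\sum_{i,l}(il)^{-2}<3$, sweep $j$ examines fewer than $3\cdot2^j$ points. Hence a node that the run with indices $(i,l)$ creates within $K$ trial points appears in the search within

$$12\,(il)^2K \tag{3.3}$$

trial points. It appears again in every later sweep.

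**Algorithm ($k$th iteration of the BRIP method).** Let $x_k\in\mathcal X$ be given, and stop if $H_k=0$.

1. If $H'(x_k)$ is singular, go to Step 3. Otherwise set $\eta_k=\min\{\frac12,\|H_k\|\}$ and solve (1.2) with $\mu_k=\eta_ks_k^{\mathrm T}z_k/n$. For $n=0$ the term in $\mu_k$ is absent.
2. Let $\bar\lambda_k=\sup\{\lambda:x_k+\lambda p_k\in\mathcal X\}$ and $\lambda_k=\min\{1,(1-\eta_k)\bar\lambda_k\}$. If $\|H(x_k+\lambda_kp_k)\|\le\frac12\|H_k\|$, take this point as $x_{k+1}$ and end the iteration.
3. Resume the search until it creates a node $(x,\theta)$ with $\|H(x)\|\le\frac12\|H_k\|$. Suspend it and set $x_{k+1}=x$.

A singular Jacobian causes no breakdown, and $F$ is evaluated only in $\mathcal X$. The only possible failure is that Step 3 never ends.

We denote by $T(\varepsilon)$ the number of trial points, including those of Step 2, examined until $\|H_k\|\le\varepsilon$. Each accounts for a bounded number of evaluations of $(F,F')$ and matrix factorizations, and for one comparison with the stored nodes.

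## 4. Convergence results

We use the following assumptions. Only the first is in force throughout.

**(A1)** $F$ is continuously differentiable on $\mathbb R^N$.

**(A2)** $J(x_0,1)$ is invertible, and $\det J(x,1)\det J(x_0,1)\ge0$ on an open set $U$ containing $\{x:(x,1)\in\Gamma_0\}$.

**(A3)** There is $L\ge1/\beta_0$ such that, for every $(x,\theta)\in\mathcal N_{\beta_0}$, we have $\|E(x)\|\le L$ and $H'$ is $L$-Lipschitz on $B(x,1)$.

Assumption (A2) says nothing about the levels $\theta<1$. For choice (II) it always holds, because $\det J(x,1)=\det(S+Z)>0$ on $\mathcal X$. For choice (I) it holds in each of these cases:

- $H'$ is invertible along the connected set $\Gamma_0$, which corresponds to the setting of [4];
- $H'(x_0)$ is invertible and $\det H'$ does not change sign on $\mathcal X$;
- $H'(x_0)$ is invertible and $x_0$ is the only solution in $\mathcal X$ of $H(x)=H(x_0)$.

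Under (A3), every $J(\cdot,\theta)$ is $L$-Lipschitz on the same balls. Indeed, its increments are those of $H'$, with the first block multiplied by $1$ or by $1-\theta$.

Our first lemma shows that the tree follows every continuum, whatever its singularities. We write $\operatorname{lev}(\bar\theta)$ for the smallest level that is at least $\bar\theta$.

**Lemma 4.1.** *Let $\Sigma\subset\mathcal N_{\beta/16}$ be a continuum containing $(x_0,1)$. Suppose that for every $(\bar x,\bar\theta)\in\Sigma$, with $\theta=\operatorname{lev}(\bar\theta)$ and $h=h(\theta)$,*

$$\alpha\|E(\bar x)\|\le\beta/16, \tag{4.1}$$

$$\|G(x',\theta)-G(x,\theta)-J(x,\theta)(x'-x)\|\le\beta\theta/8\quad\text{for }x\in B(\bar x,3h),\ x'\in B(\bar x,h). \tag{4.2}$$

*Then, for every $(\bar x,\bar\theta)\in\Sigma$, TREE$(\beta,\alpha)$ eventually has a node $(x,\theta)$ with $\theta=\operatorname{lev}(\bar\theta)$ and $\|x-\bar x\|\le2h(\theta)$.*

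**Proof.** Call a point of $\Sigma$ *covered* if the conclusion holds for it. The point $(x_0,1)$ is covered.

Since $\Sigma$ is connected, any of its points is joined to $(x_0,1)$ by a finite chain in $\Sigma$ with arbitrarily short links. Since $\Sigma$ is compact, its last coordinate has a minimum $\theta_{\min}>0$. We choose the chain so that consecutive points have equal or adjacent values of $\operatorname{lev}$, and their $x$-parts differ by at most $\frac12\sqrt{\alpha\theta_{\min}}$. It suffices to show that the successor $(\bar x,\bar\theta)$ of a covered point is covered.

Put $\theta=\operatorname{lev}(\bar\theta)$, $h=h(\theta)$ and $\tau=\tau(\theta)$, so that $\tau h=\beta\theta$. Let $x$ be the position of the node that covers the predecessor. Its level is equal or adjacent to $\theta$, and therefore

$$\|\bar x-x\|\le\big(2\sqrt{1+\alpha}+\tfrac12\big)h\le3h .$$

This node is eventually expanded with target $\theta$.

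From $0\le\theta-\bar\theta\le\alpha\theta$ and (4.1) we get $\|G(\bar x,\theta)\|\le\beta\theta/8$. Write $J=J(x,\theta)$ and $g=G(x,\theta)+J(\bar x-x)$. Then (4.2) gives

$$\|g\|\le\tau h/4 .$$

Round the vector $(b_i^{\mathrm T}(\bar x-x)/h)_{i\in\mathcal I}$ to a nearest lattice point $q$. The error is at most $\frac12$, so $q\in Q_r$. Let $x^+$ be the corresponding trial point and put $d=x^+-\bar x$.

The coordinates $b_i^{\mathrm T}d$ with $i\in\mathcal I$ form a vector of norm at most $h/2$. For $i\notin\mathcal I$, (3.2) gives $b_i^{\mathrm T}d=-a_i^{\mathrm T}g/\sigma_i$, and these coordinates form a vector of norm at most $h/4$. Hence $\|d\|\le h$.

Moreover, $g+Jd$ is orthogonal to $a_i$ for $i\notin\mathcal I$. Thus

$$\|g+Jd\|\le\|g\|+\tau h/2\le\tfrac34\beta\theta .$$

By convexity and (4.2), $\|G(\bar x+td,\theta)\|\le\frac78\beta\theta$ for $0\le t\le1$. So every product $s_iz_i$ is positive on the segment from $\bar x$ to $x^+$. As $\bar x\in\mathcal X$, we obtain $x^+\in\mathcal X$ and $(x^+,\theta)\in\mathcal N_\beta$.

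Consequently, either $(x^+,\theta)$ becomes a node, or a node of level $\theta$ already lies within $h$ of $x^+$. In both cases $(\bar x,\bar\theta)$ is covered. □

The next lemma supplies continua that lead to zero residual.

**Lemma 4.2.** *If (A2) holds and $\Gamma_0$ is bounded, then $\inf_{\Gamma_0}\theta=0$ and $\inf_{\Gamma_0}\|H(x)\|=0$.*

**Proof.** On $\Gamma_0$ we have $H=-\theta E$ and $E$ is bounded, so it is enough to prove the first claim. If it fails, there are $\delta,R>0$ with $\Gamma_0\subset\{\theta>\delta,\ \|x\|<R\}$.

The set $Y=\mathcal N_0\cap\{\theta\ge\delta,\ \|x\|\le R\}$ is compact by (2.1), and $\Gamma_0$ is its component through $(x_0,1)$. The set

$$W=\{(x,\theta)\in\mathcal X\times(\delta,1]:\|x\|<R\}\setminus\{(x,1):x\notin U\}$$

is a relatively open neighborhood of $\Gamma_0$. By (F1), $Y$ splits into disjoint compact sets $Y_1$ and $Y_2$ with $\Gamma_0\subset Y_1\subset W$.

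Choose a relatively open $O\supset Y_1$ whose closure is a compact subset of $W\setminus Y_2$. Then $G$ has no zero on the relative boundary of $O$, and $O_\delta$ is empty. By (F2), $\deg(G(\cdot,1),O_1,0)=0$.

Sard's theorem holds for $C^1$ maps between spaces of equal dimension. We may therefore compute this degree as the sum of the signs of $\det J(x,1)$ over the preimages in $O_1$ of a regular value close to $0$. There is a preimage near $x_0$, by the inverse function theorem. All the signs agree, because $O_1\subset U$. So the degree is nonzero, a contradiction. □

We can now state the global convergence theorem.

**Theorem 4.1.** *Assume (A1) and one of the following conditions:*

*(a) $\inf\{\|H(x)\|:(x,\theta)\in\Gamma_{\beta_0/16}\}=0$;*

*(b) (A2) holds and $\Gamma_0$ is bounded;*

*(c) (A2) holds and the nodes generated by the method form a bounded set.*

*Then every iteration of the BRIP method terminates. Either the method stops at a solution, or $H_k\to0$ and every accumulation point of $\{x_k\}$ solves (1.1).*

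**Proof.** Each completed iteration at least halves the residual and stays in $\mathcal X$. It is therefore enough to show that Step 3 always ends. Suppose that it does not end at iteration $k$. Then all remaining sweeps are carried out.

Let $(\bar x,\bar\theta)\in\Gamma_{\beta_0/16}$, and let $\Sigma\subset\mathcal N_{\beta_0/16}$ be a continuum joining it to $(x_0,1)$. Take $\beta=\beta_0$. On $\Sigma$, the map $E$ is bounded and $\theta$ is bounded away from zero. The left side of (4.2) is $O(\sqrt\alpha)$, uniformly on $\Sigma$. Hence (4.1) and (4.2) hold for all small $\alpha$.

By Lemma 4.1, $\bar x$ lies in the closure of the set consisting of $x_0$ and the positions of the nodes created during this Step 3. All these points have residual greater than $\frac12\|H_k\|$. Therefore

$$\|H(\bar x)\|\ge\tfrac12\|H_k\|>0\qquad\text{on }\Gamma_{\beta_0/16}\supset\Gamma_0 .$$

This contradicts (a). By Lemma 4.2, it also contradicts (b). Under (c), the closure property just proved shows that $\Gamma_0$ is bounded, so (b) holds and we again have a contradiction. □

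With choice (II), part (c) gives the first conclusion of [4, Theorem 4.2] with no invertibility and no Lipschitz hypothesis. With choice (I), assumption (A2) cannot simply be deleted, as the scalar equation $v^2+1=0$ shows.

Convergence alone could also be obtained by sampling $\mathcal X$ densely, so the cost of the method matters. For $0<\varepsilon\le1$ put

$$\theta_\varepsilon=\frac{\varepsilon}{8L},\qquad \phi_0(\varepsilon)=\ln\frac{8L}{\varepsilon},\qquad \phi_c(\varepsilon)=\Big(\frac{8L}{\varepsilon}\Big)^{c/2}\quad(c\ge1).$$

**Lemma 4.3.** *Assume (A3) and $\inf_{\Gamma_0}\theta=0$. Let $\beta=2^{1-i}\beta_0$ for some $i\ge1$, and let $\alpha$ be the power of two in $(\beta/(128L),\,\beta/(64L)]$. Suppose that there are an integer $c\ge0$ and a number $M\ge1$ such that, at every level $\theta\ge\theta_\varepsilon$:*

*(i) $J(x,\theta)$ has at most $c$ singular values in $[0,\tau(\theta)]$ whenever $(x,\theta)\in\mathcal N_{2\beta}$;*

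*(ii) every subset of $\{x:(x,\theta)\in\mathcal N_\beta\}$ with mutual distances greater than $h(\theta)$ has at most $M\theta^{-c/2}$ points.*

*Then*

$$T(\varepsilon)\le110\cdot19^c\,M\,\alpha^{-1}\log_2^4(1/\alpha)\,\phi_c(\varepsilon).$$

**Proof.** Let $\Sigma\subset\mathcal N_0$ be a continuum joining $(x_0,1)$ to a point with $\bar\theta\le\theta_\varepsilon$. Condition (4.1) holds because $\alpha L\le\beta/64$. Since $3h<1$, the left side of (4.2) is at most $\frac L2(4h)^2=8L\alpha\theta\le\beta\theta/8$.

By Lemma 4.1, TREE$(\beta,\alpha)$ creates a node of level at most $2\theta_\varepsilon$. The first such node satisfies

$$\|H(x)\|\le(\beta+L)\theta\le\varepsilon/2 .$$

Until it appears, each expanded node $(x,\theta)$ has $\theta>2\theta_\varepsilon$, so each of its targets has $\theta'\ge\theta_\varepsilon$. Also

$$\|G(x,\theta')\|\le\big(\beta(1+\alpha)+\alpha L\big)\theta'\le2\beta\theta'.$$

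By (i), an expansion examines at most $3\cdot19^c$ points.

By (ii), the number of expanded nodes is at most $M\sum\theta^{-c/2}$, where the sum runs over the levels $\theta\ge\theta_\varepsilon$. This sum is at most $3\phi_c(\varepsilon)/\alpha$. For $c\ge1$ that follows from $1-(1+\alpha)^{-1/2}\ge\alpha/3$, and for $c=0$ from $\ln(1+\alpha)\ge\alpha/2$. The node thus appears within $K=9\cdot19^cM\phi_c(\varepsilon)/\alpha$ trial points.

Now apply (3.3), noting that $i\le l=\log_2(1/\alpha)$. If $\|H_k\|>\varepsilon$ when the search creates this node, Step 3 accepts it. Finally, $\|H_0\|=\|E(x_0)\|\le L$, so Step 2 contributes at most $\log_2(2L/\varepsilon)\le2\phi_c(\varepsilon)$ further points. □

For later use, note that the value of $\alpha$ in Lemma 4.3 gives

$$\tau(\theta)\le\sqrt{128L\beta\theta}. \tag{4.3}$$

**Theorem 4.2.** *Assume (A3) and $\inf_{\Gamma_0}\theta=0$. Let $\varepsilon,\kappa\in(0,1]$ and $\bar\beta=2^{-12}\kappa^2/L$. Suppose that, for every $\theta\in[\theta_\varepsilon,1]$, the slice $\{x:(x,\theta)\in\mathcal N_{\bar\beta}\}$ is covered by $P$ sets of diameter at most $\kappa/(2L)$. Suppose also that $J(x,\theta)$ has at most $c$ singular values below $\kappa$ at each point of these slices. Then*

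$$T(\varepsilon)\le C^{\,c+1}\,P\,\Big(\frac L\kappa\Big)^2\log_2^4\Big(\frac{2L}\kappa\Big)\,\phi_c(\varepsilon).$$

**Proof.** Choose $\beta=2^{1-i}\beta_0$ in $(\bar\beta/4,\bar\beta/2]$, and take $\alpha$ as in Lemma 4.3. Then $\alpha>2^{-21}\kappa^2/L^2$. By (4.3), $\tau(\theta)\le\kappa/8$, so (i) holds.

To check (ii), fix a level $\theta\ge\theta_\varepsilon$ and put $h=h(\theta)$. Consider points of the slice of $\mathcal N_\beta$ that have mutual distances greater than $h$ and lie in one of the $P$ sets. Let $\hat x$ be one of them.

There is a subspace $V$ of dimension at most $c$ such that $\|J(\hat x,\theta)d\|\ge\kappa\|d^\perp\|$ for all $d$, where $d^\perp$ is the component of $d$ orthogonal to $V$. On $B(\hat x,\kappa/(2L))$ the Jacobian differs from $J(\hat x,\theta)$ by at most $\kappa/2$. The difference $d$ of two of our points therefore satisfies

$$\kappa\|d^\perp\|\le2\beta\theta+\frac\kappa2\|d\|\le\frac{\kappa h}4+\frac\kappa2\|d\|\le\frac{3\kappa}4\|d\|.$$

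So the projections of the points onto $V$ have mutual distances greater than $h/2$. By (1.3), their number is at most

$$\Big(1+\frac{2\kappa}{L\sqrt{\alpha\theta}}\Big)^c\le2^{12c}\,\theta^{-c/2}.$$

Lemma 4.3 now applies with $M=2^{12c}P$. □

The case $c=0$ corresponds to the setting of [4]. If $\mathcal N_{\beta_0}$ is bounded and $\kappa$ is fixed, then $P$ can be chosen independently of $\varepsilon$. The dimension enters only through $L$, $\kappa$, $c$ and $P$.

The number $P$ may be exponentially large in $N$. However, no method can improve the dependence on $P$ or the exponent of $\varepsilon$.

**Theorem 4.3.** *Let $n=0$, $1\le c\le m$, $0<\varepsilon\le\frac14$, and let $P\ge481^c$ be an integer. There is a finite family of problems with a common starting point, each satisfying the hypotheses of Theorem 4.2 for choice (I) with $L=18$ and $\kappa=1$, that has the following property. Suppose that a possibly randomized method uses at most $T$ evaluations of $(F,F')$ and, on each member, returns a point with $\|H\|\le\varepsilon$ with probability at least $\frac12$. Then*

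$$T+1\ge\tfrac12\,2000^{-c}\,P\,\varepsilon^{-c/2}.$$

**Proof.** Put $R=P^{1/c}/481\ge1$ and write $x=(\xi,\zeta)\in\mathbb R^c\times\mathbb R^{m-c}$. Let $\Xi$ be a maximal subset of $B(0,R/2)\subset\mathbb R^c$ with mutual distances at least $2\sqrt\varepsilon$. The balls of radius $2\sqrt\varepsilon$ about its points cover $B(0,R/2)$, so

$$|\Xi|\ge\big(R/(4\sqrt\varepsilon)\big)^c\ge2000^{-c}P\varepsilon^{-c/2}.$$

Let $\chi(\xi)=\max\{0,1-\|\xi\|^2\}^2$, and let $e_1$ be the first unit vector of $\mathbb R^c$. For $\xi^*\in\Xi$ define

$$\varphi(\xi)=\operatorname{dist}(\xi,B(0,R))^2+2\varepsilon-2\varepsilon\,\chi\Big(\frac{\xi-\xi^*}{\sqrt\varepsilon}\Big),\qquad F(x)=(\varphi(\xi)e_1,\ \zeta).$$

Take $x_0=((R+1)e_1,0)$, so that $F(x_0)=((1+2\varepsilon)e_1,0)$.

We first verify the hypotheses. The squared distance has a $2$-Lipschitz gradient and $\chi$ has an $8$-Lipschitz gradient, so (A3) holds with $L=18$. At most $c$ singular values of $F'$ are below $1$. As $\xi$ moves along the segment from $(R+1)e_1$ towards $\xi^*$, the points $((\xi,0),\varphi(\xi)/(1+2\varepsilon))$ stay in $\Gamma_0$, and their last coordinate tends to zero.

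Every slice of $\mathcal N_{\bar\beta}$ lies in $B(0,3R)\times B(0,\bar\beta)$. By (1.3), the first factor is covered by at most $(481R)^c=P$ balls of radius $1/80$. The resulting products have diameter less than $1/36$, as required.

Now fix the random choices of the method, and run it for at most $T$ evaluations on the map obtained by deleting the term in $\chi$. Its queries and its output meet at most $T+1$ of the disjoint open sets $\{\|\xi-\xi^*\|<\sqrt\varepsilon\}$. For every other $\xi^*$ the run is unchanged, and any output has residual at least $2\varepsilon$. The success probability, averaged over $\Xi$, is thus at most $(T+1)/|\Xi|$. □

We next give a nonmonotone class for which neither connectivity nor a covering number has to be assumed.

**Theorem 4.4.** *Consider a problem in standard form with $f(y)=\Psi(y,\Pi(y))$, where $\Psi$ and $\Pi$ are continuously differentiable and $\Pi$ takes values in the unit ball of $\mathbb R^c$, $c\ge1$. Let $\Lambda\ge2$ be such that:*

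- *each $\Psi(\cdot,a)$ is strongly monotone with modulus $1/\Lambda$;*
- *$f$, $f'$ and each $\Psi(y,\cdot)$ are $\Lambda$-Lipschitz;*
- *$\|f(0)\|$, $\|x_0\|$ and $1/\beta_0$ are at most $\Lambda$.*

*Then, with choice (II), $T(\varepsilon)\le\Lambda^{Cc}\varepsilon^{-c/2}$ for $0<\varepsilon\le1$.*

**Proof.** We write $\lesssim$ for inequality up to a factor $\Lambda^C$, and $\Delta$ for the difference between the values of a quantity at two points. The map $f_\theta$ in (2.2) is $\Lambda$-Lipschitz and satisfies

$$\Delta f_\theta^{\mathrm T}\Delta y\ge\Lambda^{-1}\|\Delta y\|^2-\Lambda\|\Delta\Pi\|\,\|\Delta y\|. \tag{4.4}$$

*Boundedness.* On $\mathcal N_{\beta_0}$ we have $\|f_\theta(y)-(0,z)\|\le1$, and $s^{\mathrm T}z\le\|x_0\|^2$ by (2.1). Applying (4.4) to $y$ and $0$ gives

$$\Lambda^{-1}\|y\|^2\le\|x_0\|^2+\big(1+\|f_\theta(0)\|+2\Lambda\big)\|y\|.$$

Hence $\|y\|\lesssim1$, and then $\|z\|\lesssim1$. So (A3) holds with $L\lesssim1$, and Lemma 4.2 gives $\inf_{\Gamma_0}\theta=0$.

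*Two points of a slice.* Let $(x,\theta),(x',\theta)\in\mathcal N_\beta$ with $\beta\le\beta_0$. The arithmetic–geometric mean inequality and (2.1) give

$$\Delta s^{\mathrm T}\Delta z\le\sum_i\Big(\sqrt{s_iz_i}-\sqrt{s_i'z_i'}\Big)^2\le\frac{(2\beta\theta)^2}{4\beta_0\theta}\le\Lambda\beta^2\theta .$$

Since $\|\Delta f_\theta-(0,\Delta z)\|\le2\beta\theta$, inequality (4.4) yields

$$\Lambda^{-1}\|\Delta y\|^2\le\Lambda\beta^2\theta+(2\beta\theta+\Lambda\|\Delta\Pi\|)\|\Delta y\|.$$

Also $\|\Delta z\|\le\Lambda\|\Delta y\|+2\beta\theta$. Therefore

$$\|\Delta x\|\le D\big(\beta\sqrt\theta+\|\Delta\Pi\|\big)\qquad\text{with }1\le D\lesssim1. \tag{4.5}$$

*Singular values.* Let $(x,\theta)\in\mathcal N_{\beta_0}$, and let $p=(p_y,p_z)$ with $p_y=(p_v,p_s)$ and $\Pi'(y)p_y=0$. Write $J(x,\theta)p=(g_1,g_2)$, so that

$$g_1=f_\theta'(y)p_y-(0,p_z),\qquad g_2=Zp_s+Sp_z .$$

We have $p_y^{\mathrm T}f_\theta'(y)p_y\ge\|p_y\|^2/\Lambda$ and $4s_iz_i(p_s)_i(p_z)_i\le(g_2)_i^2$. Hence

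$$\Lambda^{-1}\|p_y\|^2\le\|g_1\|\|p_y\|+\frac{\|g_2\|^2}{4\beta_0\theta},\qquad\|p_z\|\le\Lambda\|p_y\|+\|g_1\|.$$

After enlarging $D\lesssim1$, we obtain $\|J(x,\theta)p\|\ge\sqrt\theta\,\|p\|/D$ on a subspace of codimension at most $c$. So at most $c$ singular values lie below $\sqrt\theta/D$.

*Counting.* Let $\beta$ be the largest number $2^{1-i}\beta_0$ not exceeding $\min\{\beta_0/2,\,1/(512LD^2)\}$, and take $\alpha$ as in Lemma 4.3. Then $1/\alpha\lesssim1$. By (4.3), $\tau(\theta)\le\sqrt\theta/(2D)$, which proves (i).

The same bound gives $D\beta\sqrt\theta\le h(\theta)/2$. By (4.5), points of a slice that are more than $h(\theta)$ apart have images under $\Pi$ that are more than $h(\theta)/(2D)$ apart. Thus (1.3) gives (ii) with $M=(5D/\sqrt\alpha)^c$, and Lemma 4.3 completes the proof. □

For $n\ge1$ and $x_0=(0,e,e)$ we have $\|x_0\|=\sqrt{2n}$ and $\beta_0=\frac12$. For fixed $c$, the bound is then polynomial in $n$, $1/\varepsilon$ and the constants of $f$ and $\Psi$. Strict complementarity is not required.

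When a few troublesome directions are known, one can place a grid on them, as Vavasis [23] did for indefinite quadratic programs. In Theorem 4.4 the map $\Pi$ may be nonlinear, and the method sees only $f$ and $f'$.

Finally, the local conclusions of [4] are retained. The argument is the standard one [12].

**Theorem 4.5.** *Let the BRIP method generate an infinite sequence with an accumulation point $x^*$ at which $H'$ is invertible. Then Step 3 is used finitely often and $x_k\to x^*$ Q-superlinearly. The rate is Q-quadratic if $F'$ is Lipschitz near $x^*$.*

**Proof.** Since $H_k\to0$, we have $H(x^*)=0$. Invertibility forces $s_i^*+z_i^*>0$ for all $i$.

Let $\rho_k=\|x_k-x^*\|$ be small. Then $\|H_k\|$ is bounded above and below by positive multiples of $\rho_k$. Also $\mu_k=O(\rho_k^2)$ and $p_k=x^*-x_k+o(\rho_k)$. The last block of (1.2) gives

$$\frac{(p_{k,s})_i}{(s_k)_i}+\frac{(p_{k,z})_i}{(z_k)_i}\ge-1 .$$

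One of these two quotients is $O(\rho_k)$, so both are at least $-1-O(\rho_k)$. Hence $\lambda_k=1-O(\rho_k)$ and $\|x_k+\lambda_kp_k-x^*\|=o(\rho_k)$.

Once $\rho_k$ is small enough, Step 2 accepts this point and $\rho_{k+1}\le\rho_k/2$. Induction gives the first claims. If $F'$ is Lipschitz near $x^*$, each $o(\rho_k)$ above is $O(\rho_k^2)$. □

## 5. Examples

We verify the hypotheses of Theorem 4.1 on three kinds of problems that defeat linesearch methods. No numerical experiments are reported, and the constants in Section 3 have not been tuned for computation.

**Example 1 (Wächter and Biegler [24]).** The first test problem of [4] amounts to minimizing $v$ subject to $c_1(v)=v^2-1\ge0$ and $c_2(v)=v-2\ge0$. Classical methods jam at the bounds, a type of failure that the theory in [4] does not exclude.

The KKT system has standard form with $f(v,s)=(1-2vs_1-s_2,\ c_1(v),\ c_2(v))$. For choice (II), with $u_0=(\omega_0,\omega_1,\omega_2)$, the central set is given by

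$$(1-\theta)(1-2vs_1-s_2)+\theta(v-\omega_0)=0, \tag{5.1}$$

$$z_i=(1-\theta)c_i(v)+\theta(s_i-\omega_i)>0,\qquad s_iz_i=\theta w_i . \tag{5.2}$$

We show that it is bounded, passing to subsequences where needed. If $c_i(v)\ge0$, then multiplying (5.2) by $s_i$ gives $(1-\theta)c_i(v)s_i=O(\theta)$.

Along a sequence with $|v|\to\infty$, equation (5.1) therefore becomes

$$(1-\theta)(1-s_2)+\theta(v+O(1))=0 .$$

If $v\to+\infty$, then $(1-\theta)s_2=O(\theta)$ and the left side is eventually positive. If $v\to-\infty$, then $s_2<1$ and $\theta\to0$, so $z_2\to-\infty$. Both cases are impossible.

Suppose next that $v\to\bar v$ and $\|s\|\to\infty$. By (5.2), $\theta\to0$. By (5.1), $2vs_1+s_2$ is bounded, so $s_1\to\infty$ and $z_1\to0$. It follows that

$$\theta s_1\to1-\bar v^2\ge0,\qquad\theta s_2\to-2\bar v(1-\bar v^2)<1 .$$

But $z_2>0$ requires $\lim\theta s_2\ge2-\bar v\ge1$, a contradiction.

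Thus $v$ and $s$ are bounded, and so is $z$. Theorem 4.1(b) applies for every $x_0\in\mathcal X$.

**Example 2 (A spurious local minimizer).** Let a $C^1$ problem in standard form satisfy a coercivity condition of Moré's type [18]: for some $\hat y=(\hat v,\hat s)$ with $\hat s\ge0$, we have $f(y)^{\mathrm T}(y-\hat y)\ge0$ whenever $s\ge0$ and $\|y\|$ is large. On the central set of choice (II),

$$f_\theta(y)^{\mathrm T}(y-\hat y)=z^{\mathrm T}(s-\hat s)\le\theta\,e^{\mathrm T}w .$$

For large $\|y\|$ this gives $(y-u_0)^{\mathrm T}(y-\hat y)\le e^{\mathrm T}w$. Hence the central set is bounded, and Theorem 4.1(b) applies for every $x_0\in\mathcal X$. Simplicial methods are also known to converge under conditions of this kind.

An instance due to Billups [5] is $m=0$, $n=1$, $f(s)=(s-1)^2-1.01$. Here $|f(s)-z|\ge0.01+s+z$ for $0\le s\le1$ and $z\ge0$. So the origin is a strict local minimizer of $\|H\|$ on the orthant, although it is not a solution.

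**Example 3 (A bifurcating central set).** Let $m=2$, $n=0$, $x_0=(1,0)$ and

$$F(v)=(v_1^2-v_2^2+1,\ 2v_1v_2).$$

On the axis $v_2=0$, the Newton, gradient and Levenberg–Marquardt directions are all parallel to that axis, and $\|F\|\ge1$. No method that only combines these directions can approach the solutions $(0,\pm1)$.

For choice (I), the central set is $(v_1+\mathrm iv_2)^2=2\theta-1$. It bifurcates at $\theta=\frac12$, so it is not a regular homotopy path. It is bounded, however, and $\det F'=4\|v\|^2$ is nonnegative everywhere and positive at $x_0$. Theorem 4.1(b) applies, and Theorem 4.5 gives finite or quadratic convergence to one of the two solutions.
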